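\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\DeclareMathOperator*{\E}{\mathbb E}
\DeclareMathOperator*{\Prob}{\mathbb P}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\err}{err}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\iprod}[1]{\langle #1\rangle}

\title{An Elementary Proof of the Optimal SQ Lower Bound\\
for Learning Halfspaces with Massart Noise}
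\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nasser and Tiegel that efficient
statistical query (SQ) algorithms cannot learn halfspaces with $\eta$-Massart
noise to error below $\eta$, even when almost all examples are noiseless.
The original proof rests on Gaussian moment matching and a general lower bound
for distributions with a hidden direction. We use neither. Our instance hides
the label in a linear congruence, and its hardness follows from one second
moment computation, which reduces to a telescoping sum. The only external result
we need is Hoeffding's inequality.

The argument also gives slightly more. In dimension $M$, the lower bound is
superpolynomial for any prescribed bound $M^{-o(1)}$ on the optimal error, and
it holds for examples in the Boolean cube.
\end{abstract}

\tableofcontents
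\clearpage

\section{Introduction}
\label{sec:introduction}

A (homogeneous) halfspace is a function $f\colon\R^M\to\{-1,1\}$ of the form
$f(u)=\sign(\iprod{w,u})$. In the associated learning problem there is an
unknown distribution $D$ of pairs $(u,y)$, in which the \emph{label} $y$ is a
noisy copy of the value of $f$ at the \emph{example} $u$. The learner looks for
a hypothesis $h\colon\R^M\to\{-1,1\}$, not necessarily a halfspace, with small
\emph{misclassification error}
\[
  \err_D(h)=\Prob_{(u,y)\sim D}[h(u)\neq y]\,.
\]
How small an error can be reached efficiently depends on the kind of noise.

\paragraph{Noise Models.}
If all labels are flipped with the same probability $\eta<1/2$ \cite{AL88}, then
nearly optimal error can be reached in polynomial time \cite{BFKV98}. If the
flips are adversarial, then beating a random guess is hard under an average-case
assumption \cite{D16}. The model of Massart and N\'ed\'elec \cite{MN06} lies
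between the two.

\begin{definition}
\label{def:massart}
Let $\eta\in[0,1/2]$. A distribution $D$ of pairs $(u,y)$ is
\emph{$\eta$-Massart} with respect to $f$ if the \emph{flipping probability}
$\eta(u)=\Prob[y\neq f(u)\mid u]$ is almost surely at most $\eta$. We write
$\OPT=\err_D(f)=\E\eta(u)$ for the optimal error.
\end{definition}

For $\eta<1/2$, error $\eta+\varepsilon$ can be reached in polynomial time under
any distribution of the examples \cite{DGT19,CKMY20}. Since $\OPT$ may be far
below $\eta$, one would like to know whether this can be improved.

\paragraph{Statistical Query Algorithms and Known Lower Bounds.}
An SQ algorithm \cite{K98} sees $D$ only through approximate expectations of
bounded functions of its choice. Chen, Koehler, Moitra and Yau \cite{CKMY20}
showed that such algorithms cannot efficiently reach error $\OPT+o(1)$.
Diakonikolas and Kane \cite{DK22} ruled out error below a constant multiple of
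$\eta$, even when $\OPT$ is very small. Nasser and Tiegel \cite{NT22} then
obtained the sharp threshold $\eta$. The last two proofs use the hidden
direction method of \cite{DKS17}.

Among later works, \cite{DKRS22} carries moment matching over to the Boolean
cube and rules out error $1/\poly(\log M)$ for $\eta=1/3$ and halfspaces with
weights $\pm1$. The paper \cite{DKRS23} removes the $\chi^2$-divergence
hypothesis from the hidden direction method, while keeping moment matching and
Hermite analysis. Outside the SQ model, \cite{DKMR22} derives hardness of error
$\Omega(\eta)$ from the Learning with Errors problem; see \cite{T23} for
adversarial noise. The simplest earlier proof of the sharp SQ bound that we know
of is the one in \cite{NT22}.

\subsection{Results}

We give an elementary proof of the following theorem. The precise statement is
Theorem~\ref{thm:main-full}.

\begin{theorem}[Informal version]
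\label{thm:main}
Let $\eta\in(0,1/2]$. With $\poly(M)$ queries of accuracy $1/\poly(M)$, an SQ
algorithm cannot learn $\eta$-Massart halfspaces on $\R^M$ to error
$\eta-1/\poly(M)$. For any $\zeta=M^{-o(1)}$, this remains true under the
promise that $\OPT\le\zeta$ and that every flipping probability is $0$ or
$\eta$.
\end{theorem}

We add three comments.
\begin{itemize}
\item Theorem~\ref{thm:main-full} contains the main theorem of \cite{NT22} for
all values of its parameters. The exponent in our lower bound is larger by a
factor $\Omega(\log\log M)$. Moreover, \cite{NT22} needs
$\log(1/\zeta)=O(\log M/(\log\log M)^3)$, while we allow $\log(1/\zeta)$ up to
a small constant multiple of $\log M$.
\item The examples can be taken in $\{-1,1\}^M$ (Remark~\ref{rem:cube}). Unlike
those in \cite{DKRS22}, our halfspaces have large weights.
\item The hardness of our instances is specific to the SQ model. As with
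parities, an algorithm that sees individual samples can solve them by Gaussian
elimination.
\end{itemize}

\section{Techniques}
\label{sec:techniques}

A polynomial of degree $k$ is a linear function of the monomials of degree at
most $k$. It is therefore enough to find hard instances whose target is the sign
of a low-degree polynomial in few variables.

Let $q=2^m$ and let $v\in\{0,\dots,q-1\}^m$ be secret. Draw a vector
$x\in\{-1,0,1\}^m$ with independent symmetric coordinates. Independently of $x$,
draw a label $y$ that equals $-1$ with probability $\eta$. The example is
$(x,z)$, where
\[
  z=\begin{cases}
    (\iprod{v,x}+1)\bmod q\,, & \text{if } y=-1 \text{ and } |\iprod{v,x}|<dq\,,\\
    \iprod{v,x}\bmod q\,, & \text{otherwise.}
  \end{cases}
\]
In the first case the integer $\iprod{v,x}+1-z$ is one of $2d+1$ multiples of
$q$. In the second case it is not a multiple of $q$. So a polynomial of degree
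$O(d)$ separates the two cases. If $|\iprod{v,x}|<dq$, this recovers the label
exactly. If $|\iprod{v,x}|\ge dq$, the example carries no information on the
label, so predicting $+1$ fails with probability exactly $\eta$. Thus the noise
is Massart, and $d\approx\sqrt{m\log(1/\zeta)}$ makes the noisy examples a
fraction at most $\zeta$ of the total.

For hardness, choose $v$ at random. The expectation of a query is then a random
variable, and its second moment involves only two samples $(x,z,y)$ and
$(x',z',y')$. Except with probability $2^{-m}$, some $v_i$ occurs in only one of
the two inner products, say in $\iprod{v,x}$. Varying this $v_i$ leaves $z'$
fixed and runs $\iprod{v,x}$ through $q$ consecutive integers. Adding $1$ on a
subinterval removes one of these integers from the list and inserts one other.
Hence $z$ is uniform up to an error of $1/q$, even given $z'$. It follows that
$2^{\Omega(m)}$ queries of accuracy $2^{-\Omega(m)}$ cannot tell $z$ from an
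independent uniform residue, and with such a $z$ no hypothesis has error below
$\eta$. As the dimension $M$ is only $m^{O(d)}$, the bound is superpolynomial in
$M$.

\subsection{Comparison with \texorpdfstring{\cite{NT22}}{[NT22]}}
\label{sec:comparison}

We keep two ideas from the earlier proof. The first is the passage from
polynomials to halfspaces, already used in \cite{D16,DK22}. The second is the
idea of Nasser and Tiegel that gives the sharp threshold: start from the same
periodic distribution for both labels, and displace the negative examples
slightly, in a central region only.

In \cite{NT22} the periodic distribution is a Gaussian restricted to thin,
equally spaced intervals. One has to estimate its total mass, its moments (by
Fourier analysis), the effect of the displacement on the moments, and two
$\chi^2$-divergences. These estimates feed an adaptation of
\cite[Proposition~3.8]{DK22}, which itself relies on a correlation bound proved
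with Hermite polynomials, a packing of the sphere, and the SQ dimension.

Here we append the residue $z$ to the example instead of conditioning on it. The
law of $(x,y)$ is then a fixed product distribution that does not depend on $v$.
There is nothing to normalize, and we may fix two samples and average over the
secret. Lemma~\ref{lem:second-moment} and Markov's inequality replace all the
steps just listed.

The other ingredients also have precedents. Hiding a bit in the offset of a
linear congruence is familiar from Regev's cryptosystem \cite{R09}. Noisy
congruences are the starting point of \cite{DKMR22,T23}, where they are turned
into Gaussian instances. A target that is negative on the central points of one
residue class appears in \cite{DKRS22}. Modular linear forms and approximate
invariance under shifts have been used to build halfspaces of small discrepancy
\cite{S19,HHL20}. Finally, without the displacement, our second moment bound is
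the usual pairwise independence of subset sum hashing \cite{CW79,IN96}. What is
new, to our knowledge, is the instance above and the observation that this
pairwise independence survives the displacement.

\section{Preliminaries}
\label{sec:preliminaries}

Logarithms are natural, and asymptotic notation hides only absolute constants.
We write $Z_q$ for the set of integers $\{0,\dots,q-1\}$ and $t\bmod q$ for the
element of $Z_q$ congruent to $t$. Inner products are always taken over $\R$.

A \emph{query} is a function $\phi$ from labeled examples to $[-1,1]$, and
$D[\phi]$ denotes its expectation under $D$. An \emph{oracle of accuracy $\tau$}
for $D$ answers each query $\phi$ with a number within $\tau$ of $D[\phi]$. An
\emph{SQ algorithm} asks queries, possibly adaptively and at random, and then
outputs a hypothesis. A learner must succeed with probability at least $2/3$
for every admissible distribution and every oracle of the given accuracy.

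There are $\binom{n+k}{k}\le(e(1+n/k))^k$ monomials of degree at most $k$ in $n$
variables. We also use the following form of Hoeffding's inequality.

\begin{fact}[\cite{H63}]
\label{fact:hoeffding}
If $X_1,\dots,X_m$ are independent, have mean zero and lie in $[-q,q]$, then
$\Prob[|X_1+\dots+X_m|\ge dq]\le2\exp(-d^2/(2m))$ for all $d>0$.
\end{fact}

\section{Hardness Result}
\label{sec:hardness}

We now state and prove the full version of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:main-full}
Let $\eta,\zeta\in(0,1/2]$ and $M\in\N$, and suppose that
$r=\log M/\log(1/\zeta)$ exceeds a sufficiently large absolute constant. Then
there is
\[
  \tau=M^{-\Theta(r/\log^2r)}
\]
with the following property. For every SQ algorithm that asks at most $1/\tau$
queries, there are a distribution $D$ on $\R^M\times\{-1,1\}$ and an oracle of
accuracy $\tau$ for $D$ such that
\begin{enumerate}
\item $D$ is $\eta$-Massart with respect to a homogeneous halfspace, every
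flipping probability is $0$ or $\eta$, and $\OPT\le\eta\zeta$;
\item the algorithm outputs a hypothesis $h$ with $\err_D(h)<\eta-\tau$ with
probability at most $16\tau$.
\end{enumerate}
\end{theorem}

The main theorem of \cite{NT22} (Theorem~4.1 in the arXiv version) assumes that
$l=r/(\log\log M)^3$ exceeds a large constant, and rules out learners for some
$\tau=M^{-\Theta(l)}$ and $\OPT\le\zeta$. Its assumption forces $M$ to be large.
Then $r\ge l$, and $r\le\log M/\log2$ gives $\log r\le2\log\log M$. Hence
Theorem~\ref{thm:main-full} applies, with
$r/\log^2r\ge\frac14\,l\log\log M$. A learner for one value of $\tau$ is also a
learner for all smaller values, so the theorem of \cite{NT22} follows.

The proof has two parts. The first is the standard adversary argument for SQ
algorithms (compare \cite{K98,BFJKMR94,Sz09,DKRS23}). Its short proof is in
Appendix~\ref{sec:generic}.

\begin{lemma}
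\label{lem:generic}
Let $D_*$ be a distribution under which the label is independent of the example
and equals $-1$ with probability $\eta\le1/2$. Let $(D_v)_{v\in V}$ be a finite
family of distributions such that, for $v$ uniform in $V$ and every query
$\phi$,
\[
  \E_v\big(D_v[\phi]-D_*[\phi]\big)^2\le\rho\,.
\]
Let $\tau>0$. For every SQ algorithm that asks at most $N$ queries, there are
$v\in V$ and an oracle of accuracy $\tau$ for $D_v$ with which the algorithm
reaches error below $\eta-\tau$ with probability at most $(N+1)\rho/\tau^2$.
\end{lemma}

The second part, proved in Section~\ref{sec:hard-distributions}, supplies the
family.

\begin{proposition}
\label{prop:hard}
Let $m,d\ge1$ be integers, $q=2^m$ and $\eta\in(0,1/2]$. There are distributions
$D_*$ and $(D_v)_{v\in Z_q^m}$ on $\R^{m+1}\times\{-1,1\}$ such that
\begin{enumerate}
\item under $D_*$ the label is independent of the example and equals $-1$ with
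probability $\eta$;
\item each $D_v$ is $\eta$-Massart with respect to the sign of a polynomial
$p_v$ of degree $4d+2$, with flipping probabilities in $\{0,\eta\}$ and
$\OPT\le2\eta\exp(-d^2/(2m))$;
\item $\E_v(D_v[\phi]-D_*[\phi])^2\le8/q$ for every query $\phi$, where $v$ is
uniform in $Z_q^m$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main-full}]
Write $L=\log(1/\zeta)\ge\log2$, so that $\log M=Lr$, and set
\[
  d=\Big\lfloor\frac{Lr}{5\log r}\Big\rfloor\,,\qquad
  m=\Big\lfloor\frac{d^2}{4L}\Big\rfloor\,,\qquad
  k=4d+2\,,\qquad
  \tau=2^{-m/4}\,.
\]
Since $r$ is large, so are $d$ and $m$, and $m=\Theta(Lr^2/\log^2r)$. Thus
$\tau=M^{-\Theta(r/\log^2r)}$. The distributions $D_v$ of
Proposition~\ref{prop:hard} satisfy
$\OPT\le2\eta e^{-2L}=2\eta\zeta^2\le\eta\zeta$.

Next, $k\le5d$ and $m/k\le d/(16L)\le r/80$. Therefore
\begin{equation}
\label{eq:dimension}
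  \binom{m+1+k}{k}\le\binom{3m+k}{k}
  \le\Big(e\Big(1+\frac{3r}{80}\Big)\Big)^k\le r^{5d}\le M\,.
\end{equation}
So we can define $E\colon\R^{m+1}\to\R^M$ by listing all monomials of degree at
most $k$, including the constant one, and padding with ones. Apply $E$ to the
examples of $D_*$ and of each $D_v$. Since $p_v=\iprod{w_v,E(\cdot)}$ for some
$w_v\in\R^M$, the targets become homogeneous halfspaces. Since $E$ is injective,
the flipping probabilities do not change. Thus every embedded $D_v$ has the
first property in the theorem.

Items~1 and~3 of the proposition also persist, because a query composed with $E$
is again a query. We may therefore apply Lemma~\ref{lem:generic} with
$\rho=8/q=8\tau^4$ and $N=\lfloor1/\tau\rfloor$. It bounds the success
probability by $(1/\tau+1)\cdot8\tau^2\le16\tau$.
\end{proof}

\subsection{Hard Distributions}
\label{sec:hard-distributions}

It remains to prove Proposition~\ref{prop:hard}. Let $x\in\{-1,0,1\}^m$ have
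independent coordinates that take the values $-1,0,1$ with probabilities
$\frac14,\frac12,\frac14$. Its support $\{i:x_i\ne0\}$ is a uniformly random
subset of $\{1,\dots,m\}$. Let $y\in\{-1,1\}$ be independent of $x$, with
$\Prob[y=-1]=\eta$. For an integer $t$ and for $v\in Z_q^m$, define
\[
  s(t,y)=\begin{cases}1\,,&\text{if } y=-1\text{ and }|t|<dq\,,\\
  0\,,&\text{otherwise,}\end{cases}
  \qquad\quad
  z_v(x,y)=\big(\iprod{v,x}+s(\iprod{v,x},y)\big)\bmod q\,.
\]
All our distributions output an example $(x,z)$ with the label $y$. Under $D_v$
we take $z=z_v(x,y)$. Under $D_*$ we take $z$ uniform in $Z_q$ and independent
of $(x,y)$. Item~1 holds by definition, and the next two lemmas give items~2
and~3.

\begin{lemma}
\label{lem:massart}
The distribution $D_v$ is $\eta$-Massart with respect to the sign of
\[
  p_v(x,z)=-\frac12+\prod_{j=-d}^{d}\big(\iprod{v,x}+1-z-jq\big)^2\,.
\]
Its flipping probabilities lie in $\{0,\eta\}$, and
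$\OPT\le2\eta\exp(-d^2/(2m))$.
\end{lemma}

\begin{proof}
Let $(x,z,y)$ be a sample from $D_v$ and put $t=\iprod{v,x}$. If $s(t,y)=1$,
then $t+1-z=jq$ for $j=\lfloor(t+1)/q\rfloor$, and $|j|\le d$ because $|t|<dq$.
So $p_v(x,z)=-1/2$. If $s(t,y)=0$, then each $t+1-z-jq$ is congruent to $1$
modulo $q$ and hence is a nonzero integer. So $p_v(x,z)\ge1/2$.

If $|t|<dq$, then $s(t,y)=1$ exactly when $y=-1$. Hence $\sign p_v(x,z)=y$, and
the flipping probability is $0$. If $|t|\ge dq$, then $s(t,y)=0$ for both
labels. Hence $\sign p_v(x,z)=1$ and $z$ is determined by $x$, so the flipping
probability is $\Prob[y=-1\mid x]=\eta$. It follows that
$\OPT=\eta\Prob[|\iprod{v,x}|\ge dq]$, and Fact~\ref{fact:hoeffding} with
$X_i=v_ix_i$ gives the stated bound.
\end{proof}

\begin{lemma}
\label{lem:second-moment}
Every query $\phi$ satisfies $\E_v(D_v[\phi]-D_*[\phi])^2\le8/q$.
\end{lemma}

\begin{proof}
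Let $\psi(x,z,y)=\phi(x,z,y)-\frac1q\sum_{z'\in Z_q}\phi(x,z',y)$. Then
$|\psi|\le2$ and
\[
  D_v[\phi]-D_*[\phi]=\E_{x,y}\psi\big(x,z_v(x,y),y\big)\,.
\]
Let $(x',y')$ be an independent copy of $(x,y)$. The law of these pairs does not
depend on $v$, so
\begin{equation}
\label{eq:two-samples}
  \E_v\big(D_v[\phi]-D_*[\phi]\big)^2
  =\E_{x,y,x',y'}\;\E_v\Big[\psi\big(x,z_v(x,y),y\big)\,
   \psi\big(x',z_v(x',y'),y'\big)\Big]\,.
\end{equation}
The supports of $x$ and $x'$ coincide with probability $2^{-m}=1/q$. This event
contributes at most $4/q$.

Now fix $x,y,x',y'$ such that the supports differ. By symmetry we may assume
that $x_i=\pm1$ and $x'_i=0$ for some $i$. Fix all coordinates of $v$ other than
$v_i$. This fixes $\iprod{v,x'}$, and with it the second factor in
\eqref{eq:two-samples}. Meanwhile $t=\iprod{v,x}$ is uniform on a set $I$ of $q$
consecutive integers. Put $g(t)=\psi(x,t\bmod q,y)$, so that
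$\sum_{t\in I}g(t)=0$ and the first factor equals $g(t+s(t,y))$.

The set $\{t\in I:s(t,y)=1\}$ is an interval of integers. If it is empty, the
first factor has mean $0$. If it is $\{a,\dots,b\}$, the mean is
\[
  \frac1q\sum_{t\in I}g\big(t+s(t,y)\big)
  =\frac1q\sum_{t=a}^{b}\big(g(t+1)-g(t)\big)
  =\frac{g(b+1)-g(a)}{q}\,.
\]
The numerator is a difference of two values of $\phi$, so the mean is at most
$2/q$ in absolute value. As $|\psi|\le2$, pairs with different supports also
contribute at most $4/q$ to \eqref{eq:two-samples}.
\end{proof}

This proves Proposition~\ref{prop:hard}.

\begin{remark}
\label{rem:cube}
Theorem~\ref{thm:main-full} also holds with examples in $\{-1,1\}^M$. Encode
$(x,z)$ by the unique signs $\alpha_i,\beta_i,\gamma_i\in\{-1,1\}$,
$1\le i\le m$, such that $\alpha_i\ge\beta_i$, $x_i=(\alpha_i+\beta_i)/2$ and
$z=\sum_i2^{i-1}(1+\gamma_i)/2$. Then $p_v$ is a polynomial of degree at most
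$k$ in these $3m$ signs. Let $E$ list their monomials of degree at most $k$,
padded with ones. By \eqref{eq:dimension} there are at most $M$ such monomials,
and the rest of the proof is unchanged.
\end{remark}

\phantomsection
\appendix

\section{Proof of Lemma~\ref{lem:generic}}
\label{sec:generic}

Let the oracle for $D_v$ answer a query $\phi$ with $D_*[\phi]$ if this is
within $\tau$ of $D_v[\phi]$, and with $D_v[\phi]$ otherwise. This oracle has
accuracy $\tau$.

Fix the random choices of the algorithm, and consider the run in which every
query $\phi$ is answered with $D_*[\phi]$. This run has queries
$\phi_1,\dots,\phi_n$, where $n\le N$, and an output $h$. None of them depends
on $v$. Let $\phi_0(u,y)$ be the indicator of $h(u)\ne y$. Under $D_*$ the label
is independent of the example, so $D_*[\phi_0]\ge\min\{\eta,1-\eta\}=\eta$.

By Markov's inequality and a union bound, all but a fraction at most
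$(N+1)\rho/\tau^2$ of the $v\in V$ satisfy
\[
  |D_v[\phi_j]-D_*[\phi_j]|\le\tau\qquad\text{for }j=0,\dots,n\,.
\]
For such a $v$ the oracle reproduces the run above. The algorithm therefore
outputs $h$, and $\err_{D_v}(h)=D_v[\phi_0]\ge\eta-\tau$. Averaging over the
random choices of the algorithm, its probability of error below $\eta-\tau$ is
at most $(N+1)\rho/\tau^2$ for uniform $v$. Hence the same bound holds for some
fixed $v$. \qed

\end{document}
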